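\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ft}{\hat{f}_t}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\df}{\mathrm{df}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\price}{price}
\DeclareMathOperator{\gap}{gap}

\title{PAC-Bayesian aggregation of nonlinear estimators\\ under dependent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Affine estimators can be aggregated under dependent sub-Gaussian noise by
penalizing the trace of their matrix. We remove the affine assumption. Each
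estimator is penalized by the amount by which it fails to minimize its least
squares criterion once Gaussian noise is added to the observations. With this
penalty, $Q$-aggregation satisfies a sharp oracle inequality in probability,
and exponential weights satisfy a weak one. No sample splitting, convexity or
continuity is needed. For convex criteria, one refit per estimator is enough.
In that case, when the noise is dominated by white Gaussian noise in convex
order, we determine the best constant that any procedure can achieve in front
of the penalty.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $Y=f_0+W$ be the vector of observations of a fixed design regression,
where $f_0\in\R^n$ is unknown and $W$ is a sub-Gaussian vector whose
coordinates may depend on each other in any way. A family
$\{\ft(Y),\,t\in\T\}$ of estimators has been computed from $Y$. We want to
combine them, using $Y$ again, into an estimator $\tilde f$ such that with high
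probability
\[
\|f_0-\tilde f\|^2\le \inf_{t\in\T}\Big\{\|f_0-\ft(Y)\|^2+\price(t)
+C\sigma^2\ln\frac1{\pi_t}\Big\}.
\]
Here $\pi$ is a prior on $\T$ and $\price(t)$ accounts for the dependence of
$\ft(Y)$ on the noise. Such an oracle inequality is called sharp because the
loss of $\ft$ appears with the constant one. The dependence cannot be avoided
by splitting the sample, since no part of the noise is independent of the rest.

For deterministic candidates there is no price, and the optimal remainders go
back to Nemirovski \cite{Nem} and Tsybakov \cite{Tsy}. Under Gaussian noise,
Leung and Barron \cite{LB} and Dalalyan and Salmon \cite{DS} proved sharp
inequalities in expectation for exponential weights applied to projections and
to certain affine families. In probability, exponential weights are
suboptimal, which is repaired by $Q$-aggregation \cite{Rig,DRZ}. For
$\ft(Y)=A_tY+b_t$ with $A_t$ positive semi-definite, Dai, Rigollet, Xia and
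Zhang \cite{DRXZ} obtained the price $4\sigma^2\tr(A_t)$. Bellec \cite{Bel}
removed this price for independent noise of known variance, and Peng
\cite{Peng} studied other aggregation regimes for affine families.

Montuelle and Le Pennec \cite{MLP} showed that independence can be dropped.
They obtain oracle inequalities in probability for exponential weights under
any sub-Gaussian noise, with a price involving $\sigma^2\tr(A_t)$. Their proof
computes exponential moments of quadratic forms, so it is tied to affine
estimators. It leaves out the lasso, isotonic regression, hard thresholding,
best subset selection, rank constrained fits and most posterior means.

Less is known about such estimators. Under white Gaussian noise, Bellec and
Zhang \cite{BZ} analyze selection among Lipschitz estimators by Stein's
unbiased risk estimate. Baraud, Giraud and Huet \cite{BGH} select among
arbitrary estimators with a leading constant larger than one, and pay for their
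distance to a list of linear spaces. In practice, the complexity of a nonlinear
fit is often measured by adding noise to the data and fitting again, as
proposed by Breiman \cite{Bre} and Ye \cite{Ye}; see also Efron \cite{Efr}.
Related guarantees exist for independent observations, through local
Rademacher complexities \cite{Kol} and resampling penalties \cite{Arl}.
Wainwright \cite{Wai} bounds the error of one firmly nonexpansive estimator by
refitting it, under independent symmetric noise. We know of no sharp oracle
inequality for general nonlinear estimators under dependent noise.

In this article we prove one, with a perturbation penalty that is a multiple of
$\tr(A_t)$ in the affine case. It covers every penalized least squares
estimator, whether the criterion is convex or not and whether it is minimized
exactly or not. We also show that no procedure can avoid a price of this form,
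and that the perturbation must be larger than the noise. In particular, no
multiple of Stein's divergence can serve as a price.

The core of the proof is an exponential inequality that replaces Stein's
formula (Theorem~\ref{thm:exp}). It contains Talagrand's comparison between
sub-Gaussian and Gaussian suprema \cite{Tal}, and we use ideas from recent
information theoretic approaches to that theorem \cite{Liu,Zad,IE}, above all
an argument of Zadik. The new step is Lemma~\ref{lem:self}. It shows that an
estimator which stays nearly optimal under perturbation of the observed data
carries little information about the noise, even on rare events.

\section{Framework and estimates}

Throughout, $\|\cdot\|$ is the Euclidean norm and $G$ is a standard Gaussian
vector of $\R^n$, independent of everything else. We write $\E_G$ for the
expectation over $G$ alone. The law of the noise is unknown. We only know a
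number $\sigma>0$ such that
\begin{equation}\label{eq:sg}
\E\exp\langle\alpha,W\rangle\le\exp\big(\sigma^2\|\alpha\|^2/2\big)
\qquad\text{for all }\alpha\in\R^n .
\end{equation}

Each estimator $\ft:\R^n\to\R^n$ comes with a criterion
\[
C_t(y,a)=\|y-a\|^2+J_t(a),
\]
where $J_t:\R^n\to\R\cup\{+\infty\}$ is any function that is finite on the
range of $\ft$. We call $\ft$ \emph{exact} if $\ft(y)$ minimizes
$C_t(y,\cdot)$ for every $y$. This is the main case, but it is not assumed.
Fix a perturbation level $s>0$ and set
\begin{equation}\label{eq:gap}
\gap_t(y,z)=C_t\big(z,\ft(y)\big)-\inf_a C_t(z,a),
\qquad
\Delta_t(y)=\E_G\gap_t(y,y+sG).
\end{equation}
Thus $\Delta_t(Y)$ is the average gain obtained by refitting on perturbed data.
We assume that $\Delta_t(y)$ is always finite, which is automatic if $J_t$ is
bounded below, and that all these maps are jointly measurable.

To interpret $\Delta_t$, introduce the convex function
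\[
\Phi_t(z)=\sup_a\big\{\langle z,a\rangle-\tfrac12\|a\|^2-\tfrac12J_t(a)\big\},
\]
and let $\ell_{t,y}(z)$ be the expression in braces at $a=\ft(y)$. This is an
affine minorant of $\Phi_t$ with slope $\ft(y)$, and
\begin{equation}\label{eq:gapPhi}
\gap_t(y,z)=2\big(\Phi_t(z)-\ell_{t,y}(z)\big).
\end{equation}
In particular $\Phi_t$ and $\E_G\Phi_t(\cdot+sG)$ are finite convex functions.
Moreover
\[
\Delta_t(y)=\gap_t(y,y)+s^2\,\df_{t,s}(y),
\qquad
\df_{t,s}(y)=\frac2{s^2}\big(\E_G\Phi_t(y+sG)-\Phi_t(y)\big).
\]
The first term is the optimization error. If $\ft$ is exact, this term vanishes
and $\ft(y)$ is a subgradient of $\Phi_t$ at $y$. Integration along rays then
gives
\[
\df_{t,s}(y)=\frac1{s^2}\int_0^{s^2}
\frac{\E_G\langle G,\ft(y+\sqrt v\,G)\rangle}{\sqrt v}\,dv .
\]
The integrand is the usual number of degrees of freedom \cite{Efr,Ye} of $\ft$
in a white Gaussian model with mean $y$ and variance $v$.

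Conversely, any selection of subgradients of a finite convex function $\Phi$
is exact for $J=2\Phi^*-\|\cdot\|^2$, where $\Phi^*$ is the Legendre transform.
The exact estimators therefore include the following.
\begin{itemize}
\item Affine estimators $A_ty+b_t$ with $A_t$ symmetric positive
semi-definite. Here $\df_{t,s}=\tr(A_t)$ for all $s$.
\item Convex penalized or constrained least squares. For the lasso,
$\df_{t,s}$ is an average of the rank of the active columns of the design in
the perturbed fits \cite{TT}.
\item Least squares over any closed set, or with a nonconvex penalty. These
estimators are usually discontinuous.
\item Posterior means in white Gaussian noise, which are gradients of
log-Laplace transforms.
\end{itemize}

We now define two aggregates. Choose a prior probability $\pi$ on $\T$, a
temperature $\beta>0$ and a finite penalty $\pen(t)\ge0$, which may depend on
the data. Write $\ft$ for $\ft(Y)$ and put
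$\widetilde r_t=\|Y-\ft\|^2+\pen(t)$. The exponentially weighted aggregate is
\[
f_{EWA}=\int\ft\,d\rho_{EWA}(t),\qquad
d\rho_{EWA}(t)\propto e^{-\widetilde r_t/\beta}\,d\pi(t).
\]
The $Q$-aggregate \cite{Rig,DRZ} uses the same weights with a recentring term:
\begin{equation}\label{eq:Q}
f_Q=\int\ft\,d\rho_Q(t),\qquad
d\rho_Q(t)\propto
\exp\Big(-\frac{\widetilde r_t-\frac12\|\ft-f_Q\|^2}{\beta}\Big)d\pi(t).
\end{equation}
As in \cite{DHYZ}, this is the first order condition for minimizing
\[
b\mapsto\beta\ln\int
\exp\Big(-\frac{\widetilde r_t-\frac12\|\ft-b\|^2}{\beta}\Big)d\pi(t).
\]
This function is finite and smooth, because
\begin{equation}\label{eq:coercive}
\widetilde r_t-\tfrac12\|\ft-b\|^2\ge
\tfrac14\|Y-\ft\|^2+\pen(t)-\tfrac32\|Y-b\|^2 .
\end{equation}
It is the sum of $\|b\|^2/2$ and a convex function, so \eqref{eq:Q} has exactly
one solution.

\section{Penalization strategies and first results}

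In this section $\T$ is countable. We start from the closest earlier result,
which we state for linear estimators and with Stein's correction included in
the penalty.

\begin{prop}[Montuelle and Le Pennec \cite{MLP}]\label{prop:MLP}
Assume \eqref{eq:sg}. Let $\ft=A_tY$ with $A_t$ symmetric,
$0\preceq A_t\preceq I$ and $\|A_tf_0\|^2\le B^2\tr(A_t^2)$. If
$\beta>4\sigma^2$ and
\[
\pen(t)=2\sigma^2\tr(A_t)
+\frac{4\sigma^2(\sigma^2+2B^2)}{\beta-4\sigma^2}\tr(A_t^2),
\]
then for every $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\|f_0-f_{EWA}\|^2\le\inf_t\Big\{\|f_0-\ft\|^2+\pen(t)
+\frac{8\sigma^2B^2\tr(A_t^2)}{\beta-4\sigma^2}
+\beta\ln\frac1{\pi_t^2\eta}\Big\}.
\]
\end{prop}

Under the same assumption on the noise, we need neither linearity nor a bound
on the signal.

\begin{prop}\label{prop:simple}
Assume \eqref{eq:sg}. Take $s=8\sigma$, $\beta=8\sigma^2$ and
$\pen(t)=\Delta_t(Y)$. For every $f_0$ and $\eta\in(0,1)$, with probability at
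least $1-\eta$,
\[
\|f_0-f_Q\|^2\le\inf_t\Big\{\|f_0-\ft\|^2+2\Delta_t(Y)
+8\sigma^2\ln\frac1{\pi_t^2\eta}\Big\}.
\]
\end{prop}

Only the price of the estimator we compare with appears in the bound. Unstable
members of the family cost nothing beyond their prior mass.

For convex criteria we can replace the expectation in $\Delta_t$ by one draw
and find the best constant. The appropriate normalization of the noise is then
the convex order:
\begin{equation}\label{eq:cx}
\E\Psi(W)\le\E\Psi(\sigma G)\qquad\text{for every convex }\Psi:\R^n\to\R .
\end{equation}
This holds for every centered Gaussian vector with covariance at most
$\sigma^2I$, and it implies \eqref{eq:sg}. Conversely, by results of Liu
\cite{Liu} and van Handel \cite{vH}, \eqref{eq:sg} implies \eqref{eq:cx} with
$\sigma$ multiplied by a universal constant. The lemmas of
Appendix~\ref{sec:proofexp} show that $3\sigma$ is enough.

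\begin{prop}\label{prop:convex}
Assume \eqref{eq:cx}. Suppose that each $J_t$ is convex and lower
semi-continuous and that each $\ft$ is exact. Let
\[
s>\sigma,\qquad c>\frac{\sigma}{s-\sigma},\qquad
\pen(t)=c\,\gap_t(Y,Y+sG),
\]
with a single draw $G$ shared by all estimators. There is a number $\kappa$,
depending only on $s/\sigma$ and $c$, such that for $\beta\ge\kappa\sigma^2$,
every $f_0$ and every $\eta\in(0,1)$, with probability at least $1-\eta$ over
$(W,G)$,
\[
\|f_0-f_Q\|^2\le\inf_t\Big\{\|f_0-\ft\|^2+\pen(t)
+\beta\ln\frac1{\pi_t^2\eta}\Big\}.
\]
The same inequality holds between the expectations of both sides, with
$\eta=1$.
\end{prop}

For affine estimators, $s=2\sigma$ and $c$ close to one, the mean price is
close to $4\sigma^2\tr(A_t)$, as in \cite{DRXZ}. The next result shows that no
procedure can improve on the conditions on $s$ and $c$, except possibly at
$c=\sigma/(s-\sigma)$.

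\begin{prop}\label{prop:lower}
Let $s>0$ and $c\ge0$ satisfy $c\,(s-\sigma)_+<\sigma$. There are an integer
$m$ and a number $c_0>0$, depending only on $s/\sigma$ and $c$, such that for
every multiple $n$ of $m$ there is a convex polytope $K\subset\R^n$ with the
following property. Let $\hat f_1$ and $\hat f_2$ be the least squares
estimators on $\{0\}$ and on $K$. If a possibly randomized estimator
$\tilde f$ satisfies
\[
\E\|f_0-\tilde f\|^2\le
\min_{t=1,2}\E\big[\|f_0-\ft\|^2+c\,\Delta_t(Y)\big]+R
\]
for every $f_0$ and every noise satisfying \eqref{eq:cx}, then
$R\ge c_0n\sigma^2$.
\end{prop}

For two convex estimators, the optimal remainder thus drops from the order
$n\sigma^2$ to the order $\sigma^2$ when $c(s-\sigma)$ crosses $\sigma$. When
$s\le\sigma$, no constant $c$ is large enough. The proof evaluates the price of
$\hat f_2$ only at points near which $\hat f_2$ is constant. Adding a multiple
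of its divergence to the price therefore does not change the conclusion.

\section{A general oracle inequality}

Now let $\T$ be any measurable space, and let $\mathcal M_+^1(\T)$ be the set of
probability measures on it. For $s>5\sigma$, define
\[
\gamma=\frac{3\sigma}{s-5\sigma},\qquad
\beta_0=4(1+\gamma)\sigma^2,\qquad
\price(t)=\pen(t)+\gamma\Delta_t(Y).
\]
Our main result is the following.

\begin{thm}\label{thm:sharp}
Assume \eqref{eq:sg}. Let $s>5\sigma$, $\beta\ge\beta_0$ and
$\pen(t)\ge\gamma\Delta_t(Y)$ for all $t$. For every $f_0\in\R^n$ and
$\eta\in(0,1)$, with probability at least $1-\eta$,
\begin{multline*}
\|f_0-f_Q\|^2\le\inf_{\mu\in\mathcal M_+^1(\T)}\Big\{
\int\|f_0-\ft\|^2d\mu(t)\\
+\int\price(t)\,d\mu(t)+\beta\Big(2\KL(\mu,\pi)+\ln\frac1\eta\Big)\Big\}.
\end{multline*}
The same inequality holds between the expectations of both sides, with
$\eta=1$.
\end{thm}

Explicit weights can be kept at the cost of a larger leading constant.

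\begin{thm}\label{thm:ewa}
Under the same assumptions, with $\beta>\beta_0$, we have with probability at
least $1-\eta$
\begin{multline*}
\|f_0-f_{EWA}\|^2\le\inf_{\mu\in\mathcal M_+^1(\T)}\Big\{
\frac{\beta+\beta_0}{\beta-\beta_0}\int\|f_0-\ft\|^2d\mu(t)\\
+\frac{\beta}{\beta-\beta_0}\Big[\int\price(t)\,d\mu(t)
+\beta\Big(2\KL(\mu,\pi)+\ln\frac1\eta\Big)\Big]\Big\}.
\end{multline*}
The same inequality holds between the expectations of both sides, with
$\eta=1$.
\end{thm}

Proposition~\ref{prop:simple} is Theorem~\ref{thm:sharp} with $s=8\sigma$, so
that $\gamma=1$, and with $\mu$ a Dirac mass. The price in both theorems is
observable. Its mean is controlled by the Gaussian degrees of freedom at $f_0$,
whatever the law of the noise.

\begin{prop}\label{prop:mean}
Under \eqref{eq:sg}, every exact estimator satisfies
$\E\Delta_t(Y)\le\bar s^2\,\df_{t,\bar s}(f_0)$, where
$\bar s^2=s^2+9\sigma^2$.
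\end{prop}

The level $s$ trades the penalty against the temperature. As $s$ grows,
$\beta_0$ decreases to $4\sigma^2$. For affine estimators,
Theorem~\ref{thm:ewa} thus gives a weak inequality at every temperature above
$4\sigma^2$, with the penalty $\gamma s^2\tr(A_t)$, which does not involve
$f_0$. The corresponding theorem of \cite{MLP} requires $\beta\ge20\sigma^2$,
but its penalty is much smaller.

Any upper bound on $\gamma\Delta_t(Y)$ is an admissible penalty. When a
criterion is hard to minimize, one may use a heuristic for $\ft$ and a
certified lower bound for the infimum in \eqref{eq:gap}. Note also that a
convex combination $\sum_jw_j\hat f_j$ of exact estimators is exact, with
potential $\sum_jw_j\Phi_j$ and degrees of freedom $\sum_jw_j\df_{j,s}$. The
theorems therefore apply when $\T$ is a simplex of such combinations.

By Proposition~\ref{prop:lower}, the price in Theorem~\ref{thm:sharp} has the
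right dependence on $s$ up to numerical constants. We have not optimized the
constants $3$ and $5$ in $\gamma$. We do not know whether the exact frontier of
Proposition~\ref{prop:convex} remains valid for nonconvex criteria.

\appendix

\section{Proofs}

We first state the exponential inequality and deduce the two theorems from it.
We then prove it, and finish with the convex case and the lower bound.

\subsection{An exponential inequality}

\begin{thm}\label{thm:exp}
Assume \eqref{eq:sg}. Let $s>5\sigma$, $\epsilon>0$ and
$\beta=2(1+\gamma)\sigma^2/\epsilon$. For $t_1,t_2\in\T$, put
$u=\hat f_{t_1}(Y)-\hat f_{t_2}(Y)$. Then
\[
\E\exp\frac1\beta\Big(2\langle W,u\rangle-\epsilon\|u\|^2
-\gamma\Delta_{t_1}(Y)-\gamma\Delta_{t_2}(Y)\Big)\le1 .
\]
\end{thm}

To see the link with Stein's formula, take the second estimator equal to zero,
apply Jensen's inequality and let $\epsilon\to0$. For an exact, square
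integrable estimator this gives
\[
\E\langle W,\ft(Y)\rangle\le\tfrac12\gamma s^2\,\E\,\df_{t,s}(Y).
\]
If $f_0=0$ and $\Phi_t$ is the support function of a finite set $S$, it follows
that $\E\max_{a\in S}\langle W,a\rangle\le
\gamma s\,\E\max_{a\in S}\langle G,a\rangle$, which is Talagrand's comparison.

\subsection{From the exponential inequality to the oracle inequalities}
\label{sec:oracle}

This step follows the PAC-Bayesian scheme of \cite{DRXZ,MLP}. It rests on the
Gibbs variational formula; see for instance \cite{Cat}.

\begin{lem}\label{lem:gibbs}
If $\KL(\mu,\pi)<\infty$ and $h$ is $\mu$-integrable, then
$\int h\,d\mu\le\KL(\mu,\pi)+\ln\int e^hd\pi$. Equality holds when
$d\mu\propto e^hd\pi$.
\end{lem}

Put $\epsilon=\beta_0/(2\beta)\le1/2$ and $p(t)=\gamma\Delta_t(Y)$, and define
\[
\Lambda_{t,t'}=2\langle W,\ft-\hat f_{t'}\rangle
-\epsilon\|\ft-\hat f_{t'}\|^2-\pen(t)-p(t').
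\]
Theorem~\ref{thm:exp} gives
\begin{equation}\label{eq:moment}
\E\exp(\Lambda_{t,t'}/\beta)\le1\qquad\text{for all }t,t'.
\end{equation}
By Fubini's theorem,
$X=\ln\iint e^{\Lambda_{t,t'}/\beta}d\pi(t)d\pi(t')$ satisfies $\E e^X\le1$.
Hence $\E X\le0$, and $X\le\ln(1/\eta)$ with probability at least $1-\eta$.
Write
\[
L(\mu)=\int\|f_0-\ft\|^2d\mu,\qquad
R(\mu)=\int(\pen+p)\,d\mu+\beta\big(2\KL(\mu,\pi)+X\big).
\]
We may restrict to measures $\mu$ for which both are finite. Let $\rho$ be
$\rho_{EWA}$ or $\rho_Q$. The form of the weights and \eqref{eq:coercive} show
that $L(\rho)$, $\int\pen d\rho$ and $\KL(\rho,\pi)$ are finite.
Lemma~\ref{lem:gibbs} on $\T^2$ gives
\begin{equation}\label{eq:pac}
\iint\Lambda_{t,t'}\,d\rho(t)d\mu(t')
\le\beta\big(\KL(\rho,\pi)+\KL(\mu,\pi)+X\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $\rho=\rho_Q$ and set $V(\mu)=\int\|\ft-f_Q\|^2d\mu$. By
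Lemma~\ref{lem:gibbs}, $\rho$ minimizes
$\mu\mapsto\int\widetilde r_t\,d\mu-V(\mu)/2+\beta\KL(\mu,\pi)$. Up to a term
that does not depend on $t$, $\|Y-\ft\|^2$ equals
$\|f_0-\ft\|^2-2\langle W,\ft\rangle$. Adding \eqref{eq:pac} to the minimality
inequality, we obtain
\[
L(\rho)-\tfrac12V(\rho)+\tfrac12V(\mu)\le
L(\mu)+\epsilon\iint\|\ft-\hat f_{t'}\|^2d\rho(t)d\mu(t')+R(\mu).
\]
Since $f_Q$ is the mean of $\ft$ under $\rho$, the double integral equals
$V(\rho)+V(\mu)$, and $L(\rho)-V(\rho)=\|f_0-f_Q\|^2$. As $\epsilon\le1/2$, we
get $\|f_0-f_Q\|^2\le L(\mu)+R(\mu)$ for all $\mu$. The two bounds on $X$
finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ewa}]
For $\rho=\rho_{EWA}$ the last display holds without the terms in $V$. The
double integral is at most $2L(\rho)+2L(\mu)$, so
$(1-2\epsilon)L(\rho)\le(1+2\epsilon)L(\mu)+R(\mu)$. Finally,
$\|f_0-f_{EWA}\|^2\le L(\rho)$ by convexity.
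\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}
\label{sec:proofexp}

Let $P$ be the law of $W$ and put $a_i=\hat f_{t_i}(Y)$, so that $u=a_1-a_2$.
Let $\Lambda$ be the expression in the large parentheses of the theorem. All
these variables are functions of $W$. It is enough to prove that
\begin{equation}\label{eq:dual}
\int\Lambda\,d\nu\le\beta\,\KL(\nu,P)
\end{equation}
for every law $\nu$ under which $W$, the $a_i$ and the $\Delta_{t_i}(Y)$ are
bounded. Indeed, let $E_j$ be the event where they are all at most $j$ in norm.
Applied to $d\nu\propto e^{\Lambda/\beta}\mathbf 1_{E_j}dP$, inequality
\eqref{eq:dual} reads $\int_{E_j}e^{\Lambda/\beta}dP\le1$, and we let
$j\to\infty$.

Fix such a law, with $k=\KL(\nu,P)<\infty$. \emph{Until the end of this proof,
$W$ has law $\nu$.} We denote mutual information by $I(\cdot\,;\cdot)$. For any
random vector $U$ defined jointly with $W$,
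\begin{equation}\label{eq:transport}
\E\big\|\E[W|U]\big\|^2\le2\sigma^2\big(I(W;U)+k\big).
\end{equation}
To see this, let $\nu_U$ be the conditional law of $W$. By
Lemma~\ref{lem:gibbs} and \eqref{eq:sg},
$\langle\alpha,\E[W|U]\rangle\le\KL(\nu_U,P)+\sigma^2\|\alpha\|^2/2$ for every
$\alpha$. Optimize in $\alpha$ and use $\E\,\KL(\nu_U,P)=I(W;U)+k$.

For a bounded random vector $v$ and $x\ge0$, let
\[
e_v(x)=\E\big\|v-\E[v\,|\,xv+G]\big\|^2,\qquad I_v(x)=I(v;xv+G).
\]
The function $e_v$ is bounded and nonincreasing, and $e_v(x)\le n/x^2$. The
identity of Guo, Shamai and Verd\'u \cite{GSV} states that
$I_v(x)=\int_0^xy\,e_v(y)\,dy$. Put $r=\epsilon/\sigma$. We measure the
complexity of $v$ by the finite number
\begin{equation}\label{eq:H}
H(v)=\int_0^\infty\min(x,r)\,e_v(x)\,dx
=\int_r^\infty I_v(x)\,\frac{r}{x^2}\,dx .
\end{equation}
The two integrals agree by Fubini's theorem.

The first lemma bounds correlation with the noise by $H$. It is a localized
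form of chaining with mutual information; compare \cite{AAV,Liu,IE}.

\begin{lem}\label{lem:chain}
Let $v$ be a bounded function of $W$ and $\overline W=\E[W\,|\,rv+G]$. Then
\begin{align}
2\E\langle W,v\rangle
&\le\sigma r\,\E\|v\|^2+\frac\sigma r\big(3H(v)+2k\big),\label{eq:chain1}\\
2\E\langle W-\overline W,v\rangle+\frac{\E\|\overline W\|^2}{\sigma r}
&\le\frac\sigma r\big(4H(v)+2k\big).\label{eq:chain2}
\end{align}
\end{lem}

\begin{proof}
Let $B$ be an independent Brownian motion in $\R^n$ and $U_x=x^2v+B_{x^2}$, so
that $(W,U_x/x)$ has the law of $(W,xv+G)$. Given $U_x$, the earlier part of
the path is independent of $W$. Hence $W_x=\E[W|U_x]$ and $v_x=\E[v|U_x]$ are
martingales in $x$. Put
\[
M(x)=\E\|W_x\|^2,\qquad
\Gamma(x)=\E\langle W-W_x,v\rangle
=\E\langle W,v\rangle-\E\langle W_x,v_x\rangle .
\]
Then $M$ is nondecreasing, and $M(x)\le2\sigma^2(I_v(x)+k)$ by
\eqref{eq:transport}. Also $\Gamma(x)\to0$ as $x\to\infty$, because
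$e_v(x)\to0$. For $x<x'$, orthogonality of martingale increments gives
\begin{align*}
2\big(\Gamma(x)-\Gamma(x')\big)
&=2\E\langle W_{x'}-W_x,v_{x'}-v_x\rangle\\
&\le\frac{M(x')-M(x)}{\sigma x'}+\sigma x'\big(e_v(x)-e_v(x')\big).
\end{align*}
Sum this over the grid $r,r+h,r+2h,\dots$, sum by parts, and compare the
resulting sums with integrals using the monotonicity of $M$ and $e_v$. Letting
$h\to0$, we obtain
\[
2\Gamma(r)+\frac{M(r)}{\sigma r}\le
\frac1\sigma\int_r^\infty\frac{M(x)}{x^2}dx
+\sigma r\,e_v(r)+\sigma\int_r^\infty e_v(x)\,dx .
\]
By \eqref{eq:H}, the first integral is at most $2\sigma^2(H(v)+k)/r$ and the
second equals $(H(v)-I_v(r))/r$. Thus
\begin{equation}\label{eq:chain0}
2\Gamma(r)+\frac{M(r)}{\sigma r}\le
\sigma r\,e_v(r)+\frac\sigma r\big(3H(v)+2k-I_v(r)\big).
\end{equation}
Inequality \eqref{eq:chain2} follows, since $r^2e_v(r)\le2I_v(r)$ and
$I_v(r)\le H(v)$. To get \eqref{eq:chain1}, add to \eqref{eq:chain0} the bound
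\[
2\E\langle W_r,v_r\rangle\le
\frac{M(r)}{\sigma r}+\sigma r\big(\E\|v\|^2-e_v(r)\big).\qedhere
\]
\end{proof}

The second lemma bounds the estimation error by a Gaussian average. It is the
argument of Zadik \cite{Zad}, written for a convex function instead of a
supremum of linear forms.

\begin{lem}\label{lem:zadik}
Let $\Psi:\R^n\to\R$ be convex and let $(v,b)$ be a bounded random element of
$\R^n\times\R$. Suppose that almost surely $\Psi(z)\ge b+\langle z,v\rangle$
for all $z$. Then for every $\tau>0$,
\[
\frac\tau2\int_0^\infty e_v(x)\,dx\le\E\Psi(\tau G)-\E b .
\]
\end{lem}

\begin{proof}
Let $S$ be the support of $(v,b)$, which is compact, and set
\[
F(x)=\E\max_{(v',b')\in S}
\Big\{b'+\tau\langle G,v'\rangle-\frac{\tau x}2\|v'-v\|^2\Big\}.
\]
The assumption gives $F(0)\le\E\Psi(\tau G)$, and the choice $(v',b')=(v,b)$
gives $F(x)\ge\E b$. Expanding the square shows that a maximizer
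$(\hat v_x,\hat b_x)$ can be chosen as a measurable function of $xv+G$.
Therefore $\E\|\hat v_x-v\|^2\ge e_v(x)$. Using this maximizer in $F(x')$ for
$x'<x$, we find
\[
F(x')-F(x)\ge\frac\tau2(x-x')\,e_v(x).
\]
Sum over a grid and let its mesh tend to zero.
\end{proof}

We now combine the two lemmas into an inequality in which $H$ appears on both
sides. Let $\delta=\frac12\E[\Delta_{t_1}(Y)+\Delta_{t_2}(Y)]$.

\begin{lem}\label{lem:self}
For both signs,
$\displaystyle H(a_1\pm a_2)\le\frac{2\gamma}3\Big(\frac{r\delta}\sigma+k\Big)$.
\end{lem}

\begin{proof}
Write $\varphi_i(w)=\Phi_{t_i}(f_0+w)$ and $\ell_i(w)=\ell_{t_i,Y}(f_0+w)$. The
function $\varphi_i$ is convex and deterministic, and $\ell_i\le\varphi_i$ is a
random affine function with slope $a_i$. By \eqref{eq:gapPhi},
$\ell_i(W)=\E_G\varphi_i(W+sG)-\Delta_{t_i}(Y)/2$, so the coefficients of
$\ell_i$ are bounded. With $\varphi=\varphi_1+\varphi_2$ and
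$\ell=\ell_1+\ell_2$, we have
\[
\delta=\E\varphi(W+sG)-\E\ell(W).
\]

Let $\tau=s-\sigma$ and $\omega^2=s^2-\tau^2$. Let $G_1$ and $G_2$ be two more
independent standard Gaussian vectors, and define
\[
\overline W=\E\big[W\,\big|\,r(a_1+a_2)+G_1\big],\qquad
Z=\overline W+\omega G_2,
\]
\[
M=\E\|\overline W\|^2,\qquad
\Gamma=\E\langle W-\overline W,a_1+a_2\rangle .
\]
Fix a sign and put $v=a_1\pm a_2$. We bound separately the information that $Z$
carries about $v$ and the complexity of $v$ given $Z$.

First, by data processing and since $2\omega^2\ge\sigma\tau$,
\begin{equation}\label{eq:coarse}
I(v;Z)\le I(\overline W;Z)\le\frac{M}{2\omega^2}\le\frac{M}{\sigma\tau}.
\end{equation}

Second, condition on $Z=z$. The convex function
$\Psi(w)=\varphi_1(z+w)+\varphi_2(z\pm w)$ satisfies
$\Psi(w)\ge\ell(z)+\langle w,v\rangle$. Let $e_{v|Z}$ be the function $e$
associated with the conditional law of $v$. Apply Lemma~\ref{lem:zadik}, use
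the symmetry of $G$ and average over $Z$:
\[
\frac\tau2\,\E\int_0^\infty e_{v|Z}(x)\,dx\le\E\varphi(Z+\tau G)-\E\ell(Z).
\]
The vector $Z+\tau G$ has the law of $\overline W+sG$. As $\overline W$ is a
conditional expectation of $W$, Jensen's inequality gives
$\E\varphi(Z+\tau G)\le\E\varphi(W+sG)$. As $G_2$ is centered and independent
of $W$, we have $\E\ell(Z)=\E\ell(W)-\Gamma$. Hence
\begin{equation}\label{eq:fine}
\frac\tau2\,\E\int_0^\infty e_{v|Z}(x)\,dx\le\delta+\Gamma .
\end{equation}

By the chain rule, $I_v(x)\le I(v;Z)+I(v;xv+G\,|\,Z)$. Integrate against the
probability density $r/x^2$ on $(r,\infty)$, apply \eqref{eq:H} to the
conditional law of $v$, and use $\min(x,r)\le r$. With \eqref{eq:coarse} and
\eqref{eq:fine}, this gives
\[
H(v)\le I(v;Z)+r\,\E\int_0^\infty e_{v|Z}(x)\,dx
\le\frac r\tau\Big(2\delta+2\Gamma+\frac M{\sigma r}\Big).
\]
The last two terms are bounded by \eqref{eq:chain2} applied to $a_1+a_2$, so
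\[
\tau H(v)\le2r\delta+4\sigma H(a_1+a_2)+2\sigma k .
\]
This holds for both signs. The larger of the two finite numbers
$H(a_1\pm a_2)$ is therefore at most $(2r\delta+2\sigma k)/(\tau-4\sigma)$.
Since $\tau-4\sigma=3\sigma/\gamma$, the lemma follows.
\end{proof}

Insert Lemma~\ref{lem:self} into \eqref{eq:chain1} with $v=u$, and recall that
$\sigma r=\epsilon$. We get
\[
2\E\langle W,u\rangle\le\epsilon\,\E\|u\|^2+2\gamma\delta
+\frac{2(1+\gamma)\sigma^2}{\epsilon}\,k .
\]
This is \eqref{eq:dual}, and Theorem~\ref{thm:exp} is proved.\qed

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
We first check that \eqref{eq:sg} implies $\E\Psi(W)\le\E\Psi(3\sigma G)$ for
every convex $\Psi:\R^n\to\R$. Suppose that $W$ is bounded. Take $\nu=P$, so
that $k=0$, and let $v$ be a subgradient of $\Psi$ at $W$.
Lemma~\ref{lem:chain} holds for every $r>0$, and
$H(v)\le r\int_0^\infty e_v$. Let $r\to0$ in \eqref{eq:chain1} and apply
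Lemma~\ref{lem:zadik} with $b=\Psi(W)-\langle W,v\rangle$:
\[
\E\langle W,v\rangle\le\frac{3\sigma}2\int_0^\infty e_v(x)\,dx
\le\E\Psi(3\sigma G)-\E\Psi(W)+\E\langle W,v\rangle .
\]
This proves the claim for bounded $W$. In general, apply it to the conditional
expectations of $W$ on an increasing generating sequence of finite partitions,
which still satisfy \eqref{eq:sg}. Then subtract an affine minorant from $\Psi$
and use Fatou's lemma.

The choice $\Psi(w)=\E_G\Phi_t(f_0+w+sG)$ gives
$\E\Phi_t(Y+sG)\le\E\Phi_t(f_0+\bar sG)$. Jensen's inequality gives
$\E\Phi_t(Y)\ge\Phi_t(f_0)$. Subtracting proves the proposition.
\end{proof}

\subsection{Convex criteria: proof of Proposition~\ref{prop:convex}}

We use a standard consequence of the Gaussian logarithmic Sobolev inequality
(Herbst's argument, see \cite{BLM}). If $F\ge0$ is continuously differentiable
and $\|\nabla F\|^2\le2s^2F$, then
\begin{equation}\label{eq:herbst}
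\psi(\theta):=\ln\E e^{\theta F(G)}\le\frac{\theta\,\E F(G)}{1-\theta s^2}
\qquad\text{for all real }\theta<1/s^2 .
\end{equation}
Indeed, that inequality gives $\theta\psi'-\psi\le s^2\theta^2\psi'$. Thus
$(1/\theta-s^2)\psi(\theta)$ is nonincreasing, and its limit at zero is
$\E F(G)$.

Choose $\epsilon\in(0,1/2]$ and $0<\lambda<s/\sigma-1$ such that
$c'=(2+\epsilon)/\lambda<2c$, and put $q=(1+\lambda)\sigma/s<1$. By the proof
in Section~\ref{sec:oracle}, it is enough to establish \eqref{eq:moment} with
this $\epsilon$ and with $p=0$.

Each $\ft=\nabla\Phi_t$ is a proximal map, so it is $1$-Lipschitz. The convex
function
\[
D_t(w)=\Phi_t(f_0+w)-\Phi_t(f_0)-\langle\ft(f_0),w\rangle
\]
therefore satisfies $\|\nabla D_t\|^2\le2D_t$ and
$\|\nabla D_t(W)\|^2\le O_t$, where $O_t=\langle W,\nabla D_t(W)\rangle$. Let
$u=\ft(Y)-\hat f_{t'}(Y)$ and $u_0=\ft(f_0)-\hat f_{t'}(f_0)$. Then
$u=u_0+\nabla D_t(W)-\nabla D_{t'}(W)$, so
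$\|u_0\|^2\le3(\|u\|^2+O_t+O_{t'})$. Since $O_{t'}\ge0$,
\begin{equation}\label{eq:split}
2\langle W,u\rangle-\epsilon\|u\|^2\le
c'\lambda O_t+2\langle W,u_0\rangle-\frac\epsilon3\|u_0\|^2 .
\end{equation}

Given $Y$, the function $F(g)=\gap_t(Y,Y+sg)/2$ satisfies the assumption of
\eqref{eq:herbst}. Its mean is $\delta_Y=\E_GD_t(W+sG)-D_t(W)$. If
$\beta/\sigma^2$ is large enough, then
\begin{equation}\label{eq:onedraw}
\E_Ge^{-\pen(t)/\beta}\le\exp\Big(-\frac{2c\,\delta_Y}{\beta+2cs^2}\Big)
\le e^{-c'\delta_Y/\beta}.
\end{equation}

Let $d=\E D_t(sG)$ and $b=\E\nabla D_t(sG)$, so that $\|b\|^2\le2d$. By
convexity,
\[
\lambda O_t\le D_t\big((1+\lambda)W\big)-D_t(W),\qquad
\E_GD_t(W+sG)\ge d+\langle b,W\rangle .
\]
With \eqref{eq:split} and \eqref{eq:onedraw}, these bounds give
\[
\E_Ge^{\Lambda_{t,t'}/\beta}\le\exp\frac1\beta\Big(
c'D_t\big((1+\lambda)W\big)-c'd+\langle W,2u_0-c'b\rangle
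-\frac\epsilon3\|u_0\|^2\Big).
\]
The right side is convex in $W$, so by \eqref{eq:cx} we may replace $W$ by
$\sigma G$ when bounding its mean. The Cauchy--Schwarz inequality,
\eqref{eq:herbst} and $D_t(qsG)\le qD_t(sG)$ then yield, for $\beta>2c's^2$,
\[
\beta\ln\E e^{\Lambda_{t,t'}/\beta}\le
c'd\Big(\frac{q}{1-2c's^2/\beta}-1+\frac{4c'\sigma^2}\beta\Big)
+\|u_0\|^2\Big(\frac{8\sigma^2}\beta-\frac\epsilon3\Big).
\]
Both brackets are negative once $\beta/\sigma^2$ exceeds a number depending
only on $s/\sigma$ and $c$. This proves \eqref{eq:moment}.\qed

\subsection{Lower bound: proof of Proposition~\ref{prop:lower}}

Let $n=Nm$ and split the coordinates into $N$ blocks of size $m$. Let $K$ be
the product over the blocks of the $\ell_1$ balls of radius $\sigma$. Let $g$
be a standard Gaussian vector of $\R^m$ and $z=\E\|g\|_\infty$. We take $m$
large enough that $z>1$.

Let $\xi$ have independent blocks, each uniform on the $2m$ vectors
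$\pm\sigma z\,\mathbf e_i$, where $(\mathbf e_i)$ is the canonical basis of
$\R^m$. Such a block is the conditional expectation of $\sigma g$ given the
position and the sign of the coordinate of $g$ of largest modulus. By Jensen's
inequality, $\xi$ satisfies \eqref{eq:cx}.

The projection of $\xi$ on $K$ is the vertex $\xi/z$, and the projection is
constant near $\xi$. On one block, the potential of $\hat f_2$ is
\[
\phi(y)=\max_{\|a\|_1\le\sigma}\big\{\langle y,a\rangle-\|a\|^2/2\big\}
\le\sigma\|y\|_\infty .
\]
At $w=\pm\sigma z\,\mathbf e_i$ it equals $\sigma^2(z-1/2)$. The variance of
$\|g\|_\infty$ is at most one by the Gaussian Poincar\'e inequality, so
\[
\E\|w+sg\|_\infty\le\E\max\big(\sigma z+s|g_i|,\,s\|g\|_\infty\big)
\le\max(\sigma,s)\,z+2s .
\]
Summing over the blocks,
\begin{equation}\label{eq:Delta2}
\Delta_2(\xi)\le N\sigma\big(2(s-\sigma)_+z+4s+\sigma\big).
\end{equation}

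Apply the assumed inequality with $f_0=0$, noise $\xi$ and $t=1$. As
$\Delta_1=0$, we get $\E\|\tilde f(\xi)\|^2\le R$. Next apply it with zero
noise, $t=2$ and $f_0$ any point in the support of $\xi$, and average over the
law of $\xi$:
\[
\E\|\xi-\tilde f(\xi)\|^2\le N\sigma^2(z-1)^2+c\,\E\Delta_2(\xi)+R .
\]
The left side is at least $N\sigma^2z^2-2\sigma z\sqrt{NR}$. With
\eqref{eq:Delta2}, this gives
\[
R+2\sigma z\sqrt{NR}\ge
N\sigma\Big(2z\big(\sigma-c(s-\sigma)_+\big)-\sigma-c(4s+\sigma)\Big).
\]
Since $z\to\infty$ with $m$, we can fix $m$, depending only on $s/\sigma$ and
$c$, such that the right side is at least $N\sigma^2$. Then
$R\ge N\sigma^2/(1+2z)^2$, which is the claim with
$c_0=1/\big(m(1+2z)^2\big)$.\qed

\end{document}
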